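# Future Nominals for Differential Equation Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nominal terms of the Kaisar proof language let a proof in differential dynamic logic (dL) mention states that a program has already visited. We ask what changes when a proof may also name the state in which a differential equation *will stop*. We consider polynomial ODEs with first-order domain constraints, and we allow division in invariants.

With past nominals only, Kaisar's rules cannot prove a bounded-time form of $e^{\sin t}\ge 1+\sin t$, even with arbitrarily many differential ghosts and an oracle for the discrete fragment of dL. With future nominals, five differential inductions and one auxiliary loop prove an exact discrete description of the reachable states of any such ODE that has a clock. This derivation uses neither differential ghosts nor an oracle. Hence the extended calculus is complete for safety formulas relative to the discrete fragment, without the Euler axiom and with no differential ghosts other than clocks. Neither clocks nor division can be dropped.

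## 1 Introduction

Safety proofs for cyber-physical systems use two kinds of auxiliary state. Discrete ghosts remember earlier values. Differential ghosts extend an ODE with new equations, chosen so that an invariant becomes provable by differential induction. Bohrer and Platzer's language Kaisar [1] automates the first kind: the user names a state, and *nominal terms* later evaluate expressions in that state. Differential ghosts are still supplied by the user, and they are known to add deductive power [2].

Kaisar's nominals only look backward. This paper asks whether that direction matters. We add a *future nominal* $\mathit{end}(\theta)$, the value of $\theta$ when the current ODE stops. Its proof rule introduces a prophecy variable [3] and follows from the Barcan axiom of dL [4]. The rule expresses no fact of analysis, so one might expect it to be a mere convenience. We show that it changes what the ODE rules can prove. For polynomial ODEs with first-order domains, and invariants that may use division, the results are as follows.

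- **Exact postconditions (Theorem 9).** Every ODE with a clock has a discrete formula that defines its reachable states exactly. With future nominals, this formula is provably a postcondition, without differential ghosts or an oracle. Solutions may blow up, and domains need not be open, closed or bounded.
- **Relative completeness (Theorem 10).** With future nominals, every valid safety formula is provable from valid discrete formulas. The only differential ghosts needed are clocks for ODEs that lack one. An existence axiom extends this to liveness (Corollary 11).
- **Necessity (Theorem 12, Proposition 13).** Relative completeness fails without future nominals, however many ghosts are used. It also fails without clocks, and without division in invariants.

Platzer's completeness theorem relative to discrete dynamics [4] postulates the convergence of Euler's method as an axiom. Our results obtain the link between flows and loops from differential induction instead. They also correct a corollary in [1, §7], which asserts discrete relative completeness for Kaisar. That assertion fails for the rules given there, and future nominals restore it for safety.

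Section 2 fixes the calculus and an example. Section 3 introduces future nominals. Section 4 uses them to enclose the solution of an ODE. Section 5 develops the metatheory, and Section 6 discusses related work.

## 2 Background: Differential Dynamic Logic and Kaisar

We use the formulas, hybrid programs and semantics of dL as in [1]. Terms are built from variables and rationals by $+,-,\cdot,/$ and rational powers. Undefined operations have value $0$, so every term denotes a semialgebraic function.

Throughout, an *ODE* is a program $\{x'=f(x)\,\&\,Q\}$ with evolving variables $x=(x_1,\dots,x_n)$. The right-hand side $f$ is polynomial in $x$, with coefficients that are terms in the other variables. The domain $Q$ is a formula of first-order real arithmetic. A *run* is a solution on some $[0,T]$, $T\ge0$, that satisfies $Q$ throughout. A *clock* is an evolving variable with derivative $1$.

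A formula is *discrete* if it contains no ODE. *Safety formulas* are generated from discrete formulas by $\wedge,\vee,\forall,\exists$ and $[\alpha]$, where $\alpha$ is any hybrid program with discrete tests. They include the usual specifications $A\to[(\mathit{ctrl};\mathit{plant})^*]B$.

**Model 1 (A bounded-time safety formula).**
$$u=1\wedge v=0\wedge y=1\wedge t=0\ \to\ [\{u'=-v,\ v'=u,\ y'=uy,\ t'=1\ \&\ t\le4\}]\ y\ge1+v .$$

The solution has $v=\sin t$ and $y=e^{\sin t}$, so the formula is valid.

**Differentials.** We write $\dot\theta$ for the Lie derivative of $\theta$ along $f$. A term is *regular* at a state if, among its subterms that mention $x$, all denominators are nonzero and all bases of powers with exponent outside $\mathbb N$ are positive. Let $\psi$ be built by $\wedge,\vee$ from atoms $\theta\le\eta$ and $\theta<\eta$. Then $\dot\psi$ asserts, for each atom, that both sides are regular and $\dot\theta\le\dot\eta$. Other comparisons are abbreviations.

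**The calculus.** We suppress Kaisar's fact names, patterns and traces, and call the underlying sequent calculus $\mathsf K$. We omit the method `auto`, for which [1] specifies no rule. The calculus has classical first-order logic with cut, real arithmetic, and modal duality. It also has the usual rules for the discrete program connectives, including loop induction and loop convergence.

Write $\Gamma^\alpha$ for $\Gamma$ with the variables written by $\alpha$ renamed to fresh ones. Assumptions in which these variables are not free *survive* this operation. For every program $\alpha$ there are the following rules, together with the diamond version of **mid**:
$$\frac{\Gamma\vdash[\alpha]\psi,\Delta\qquad\Gamma^\alpha,\psi\vdash\phi,\Delta^\alpha}{\Gamma\vdash[\alpha]\phi,\Delta}\ \textbf{mid}\qquad\quad\frac{\Gamma\vdash[\alpha]\phi,\Delta\qquad\Gamma\vdash[\alpha]\psi,\Delta}{\Gamma\vdash[\alpha](\phi\wedge\psi),\Delta}\ [\wedge]$$

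For an ODE $\alpha\equiv\{x'=f\,\&\,Q\}$ and first-order $J$, the rules of [1, §6] amount to:
$$\frac{\Gamma,J\vdash\psi,\Delta\qquad\Gamma^\alpha,J,Q\vdash\dot\psi,\Delta^\alpha}{\Gamma,[\alpha]J\vdash[\alpha]\psi,\Delta}\ \textbf{inv}\qquad\quad\frac{\Gamma^\alpha,Q\vdash\phi,\Delta^\alpha}{\Gamma\vdash[\alpha]\phi,\Delta}\ \textbf{finally}$$
$$\frac{\Gamma,y=\theta\vdash[\{x'=f,\ y'=\eta_1y+\eta_2\ \&\ Q\}]\phi,\Delta}{\Gamma\vdash[\alpha]\phi,\Delta}\ \textbf{ghost}$$
Here $y$ is fresh and does not occur in $\theta,\eta_1,\eta_2$. Rule **inv** combines a differential cut by $J$ with differential induction. Finally, **solve** eliminates a box or diamond for an ODE whose solution is given by terms.

A past nominal $\mathit{init}(x)$ is represented by fresh variables $a$ and the assumption $x=a$. We write $\mathsf D$ for the *discrete oracle*, which adds all valid discrete formulas as axioms.

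## 3 Future Nominals

For an ODE $\alpha$ and fresh variables $z=(z_1,\dots,z_n)$, we add the rule
$$\frac{\Gamma\vdash[\alpha](x=z\to\phi),\Delta}{\Gamma\vdash[\alpha]\phi,\Delta}\ \textbf{end}$$
Within its premise, $\mathit{end}(\theta(x))$ abbreviates $\theta(z)$. The rule is sound: given a run, interpret $z$ as its final state. Like a past nominal, a future nominal has derivative zero.

**Example.** Let $\alpha\equiv\{x'=x,\ t'=1\}$. The formula $x=0\wedge t=0\to[\alpha]x=0$ is normally proved with a differential ghost. Instead, put
$$I(s)\equiv[\alpha](t\le s\to x=0).$$
Then $I(-1)$ follows from $[\alpha]t\ge0$. The term $\theta=x^2(1-2(t-s))$ has $\dot\theta=-4(t-s)x^2$, which is nonpositive wherever $t\le s\to x=0$ holds. So $I(s)$ gives $[\alpha]\theta\le0$ by **inv**, and hence $I(s+\frac14)$.

Thus $I(s)$ is an invariant of the auxiliary loop $s:=-1;(s:=s+\frac14)^*$. By loop convergence, this loop can reach $s\ge\mathit{end}(t)$. We obtain $I(\mathit{end}(t))$, which proves the premise of **end**. The loop applies one differential induction arbitrarily often, and the future nominal tells it when to stop.

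**Final states.** For an ODE $\alpha$, define
$$\mathrm{Fin}(z)\equiv\neg[\alpha]\neg(x=z).$$
In this section and the next, *provable* means provable in $\mathsf K+\textbf{end}$ from the assumption $x=a$, without **ghost**, **solve** or $\mathsf D$.

**Lemma 1.** *Let $P(x)$ be a discrete formula in which $z$ does not occur, and in which $x$ is not bound and does not occur inside programs. Then $[\alpha]P(x)\leftrightarrow\forall z\,(\mathrm{Fin}(z)\to P(z))$ is provable.*

*Proof.* The sequent $x=z\vdash P(x)\leftrightarrow P(z)$ is derivable by induction on $P$, using **mid** at modalities.

Assume $[\alpha]P(x)$ and $\neg P(z)$. The second assumption survives $\alpha$, so **mid** gives $[\alpha]\neg(x=z)$. This proves the forward implication.

For the converse, apply **end**, leaving the goal $[\alpha](x=z\to P(x))$. By assumption, either $[\alpha]\neg(x=z)$ or $P(z)$. Use **mid** in the first case and **finally** in the second. ∎

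Let $\mathrm{Dec}_\theta(b)$ say that $\theta$ is regular at $b$ and $\dot\theta(b)\le0$. The term $\theta$ may contain non-evolving variables as parameters.

**Lemma 2.** *The following are provable:*

*(a) $\mathrm{Fin}(z)\to Q(z)\wedge\mathrm{Fin}(a)$.*

*(b) $\forall b\,(\mathrm{Fin}(b)\to\mathrm{Dec}_\theta(b))\ \to\ \forall z\,(\mathrm{Fin}(z)\to\theta(z)\le\theta(a))$.*

*Proof.* (a) Rule **finally** gives $[\alpha]Q$, so Lemma 1 gives $\mathrm{Fin}(z)\to Q(z)$. If $\neg\mathrm{Fin}(a)$, apply **inv** with $J\equiv\neg(x=a)$ and $\psi\equiv1\le0$. The first premise has contradictory assumptions, and the second asks for $0\le0$. Hence $[\alpha]1\le0$, and Lemma 1 gives $\neg\mathrm{Fin}(z)$.

(b) By Lemma 1 the hypothesis gives $[\alpha]\mathrm{Dec}_\theta(x)$. Apply **inv** with $J\equiv\mathrm{Dec}_\theta(x)$ and $\psi\equiv\theta(x)\le\theta(a)$, and use Lemma 1 again. ∎

From here until the end of Section 5.1, assume that $x_n$ is a clock, and write $\tau(x)=x_n-a_n$ for the elapsed time. Naming the final state now lets us name every intermediate state.

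**Lemma 3 (Intermediate states).** *The following is provable:*
$$\mathrm{Fin}(z)\ \to\ \tau(z)\ge0\ \wedge\ \forall s\,\big(0\le s\le\tau(z)\to\exists b\,(\mathrm{Fin}(b)\wedge\tau(b)=s)\big).$$

*Proof.* Lemma 2(b) with $\theta=-\tau$ gives $\tau(z)\ge0$. For $s=0$, take $b=a$ by Lemma 2(a).

Let $s>0$, and suppose that no $b$ with $\mathrm{Fin}(b)$ has $\tau(b)=s$. Then $\theta=1/(\tau-s)$ satisfies the hypothesis of Lemma 2(b), since $\dot\theta=-1/(\tau-s)^2$. So $1/(\tau(z)-s)\le-1/s<0$, which contradicts $s\le\tau(z)$. ∎

## 4 Enclosing a Solution

We now generalize the example. Two fixed families of terms exclude candidate final states, and an auxiliary loop collects these exclusions into tubes around the solution. All auxiliary variables are fresh.

**Refutations.** Let $d\ge1$ bound the degree of $f$ in $x$. Put $N=d+6$ and $w(x)=(1+|x|^2)^d$, with the Euclidean norm. For a candidate final state $c$ and a scale $M\ge1$, define
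$$\lambda=\tau(c)-\tau(x),\qquad\sigma=2-M^8\lambda,\qquad r=x-c+\lambda f(c),$$
$$D_0=1+\sigma^2+M^{20}|r|^2,\qquad D_1=1+\sigma^2+\frac{M^3}{w(x)},\qquad\theta_i(x;c,M)=\frac1{D_i^N}-\frac{\tau(x)}M .$$

The term $1/D_0^N$ is a narrow bump that moves along the tangent to the flow at $c$. It peaks shortly before time $\tau(c)$ and then decays. If its rising part is already known to be unreachable, then $\theta_0$ cannot increase along a run. The term $1/D_1^N$ is a similar bump around infinity.

For a discrete formula $P$, define "$P$ refutes $c$" by
$$\mathrm{Ref}_P(c)\equiv\bigvee_{i\in\{0,1\}}\exists M\ge1\ \Big(\theta_i(c;c,M)>\theta_i(a;c,M)\ \wedge\ \forall b\,\big(P(b)\to\dot\theta_i(b;c,M)\le0\big)\Big).$$
Both terms $\theta_i$ are regular everywhere. So Lemma 2(b) proves
$$\forall b\,(\mathrm{Fin}(b)\to P(b))\ \to\ \forall c\,(\mathrm{Fin}(c)\to\neg\mathrm{Ref}_P(c)).\tag{1}$$

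**Tubes.** A *tube* $p=(\gamma,\rho,l,s)$ consists of an affine center $\gamma:\mathbb R\to\mathbb R^n$, an affine radius $\rho:\mathbb R\to\mathbb R$, and a time window $[l,s]$. It is stored in $2n+4$ real variables. Put
$$g(x)=|x-\gamma(\tau(x))|^2-\rho(\tau(x))^2,$$
$$\mathrm{Tube}_p(x)\equiv\tau(x)\ge0\wedge\big(l\le\tau(x)\le s\to g(x)\le0\big),$$
$$\mathrm{Step}(p,q)\equiv\forall c\,\big(\mathrm{Tube}_p(c)\wedge\neg\mathrm{Tube}_q(c)\to\mathrm{Ref}_{\mathrm{Tube}_p}(c)\big).$$
Both formulas are first-order. Let $p_0=(0,0,-2,-1)$, so that $\mathrm{Tube}_{p_0}(x)$ just says $\tau(x)\ge0$. The auxiliary program is
$$\mathit{aux}\ \equiv\ p:=p_0;\ \big(q:=*;\ ?\mathrm{Step}(p,q);\ p:=q\big)^* .$$

**The postcondition.** Define three discrete formulas, with $a$ as an implicit parameter of the first two:
$$\mathrm{Hull}(x)\equiv[\mathit{aux}]\,\mathrm{Tube}_p(x),\qquad\mathrm{Sol}(x)\equiv\mathrm{Hull}(x)\wedge\neg\mathrm{Ref}_{\mathrm{Hull}}(x),$$
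$$\mathrm{Run}(a,x)\equiv\mathrm{Sol}(x)\wedge\forall s\,\Big(0\le s\le\tau(x)\to\exists b\,\big(\tau(b)=s\wedge\mathrm{Sol}(b)\wedge Q(b)\big)\Big).$$

**Lemma 4.** *The formula $[\alpha]\mathrm{Run}(a,x)$ is provable with five applications of* **inv** *and one loop induction.*

*Proof.* Let $I(p)\equiv\forall b\,(\mathrm{Fin}(b)\to\mathrm{Tube}_p(b))$. Lemma 3 gives $I(p_0)$, and (1) gives $I(p)\wedge\mathrm{Step}(p,q)\to I(q)$. The assumption $x=a$ survives $\mathit{aux}$, so loop induction gives $[\mathit{aux}]I(p)$.

An assumption $\mathrm{Fin}(z)$ also survives $\mathit{aux}$, so **mid** gives $\mathrm{Fin}(z)\to\mathrm{Hull}(z)$. Now (1) with $P\equiv\mathrm{Hull}$ gives $\mathrm{Fin}(z)\to\mathrm{Sol}(z)$. With Lemmas 2(a) and 3 we obtain $\mathrm{Fin}(z)\to\mathrm{Run}(a,z)$. Lemma 1 finishes the derivation.

Rule **inv** is used once in Lemma 2(a). It is used once more in Lemma 2(b) for each of $-\tau$, $1/(\tau-s)$, $\theta_0$ and $\theta_1$. Each instance is proved with its parameters universally quantified and then reused by cut. ∎

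## 5 Metatheory

### 5.1 Correspondence

It remains to show that $\mathrm{Run}$ excludes every unreachable state. This argument is semantic. Fix real values for $a$ and the other non-evolving variables. Let $\xi:[0,t^*)\to\mathbb R^n$ be the maximal solution of $x'=f(x)$ with $\xi(0)=a$, ignoring $Q$. Then $\tau(\xi(s))=s$.

Given $M$, call $c$ *near* if $w(c)\le M^3$, and *far* otherwise. Let $(D,\theta)$ be $(D_0,\theta_0)$ for near $c$ and $(D_1,\theta_1)$ for far $c$. The *core* is the set $\{x:D(x)\le M^2\}$. A core point is *early* if $\lambda>M^{-8}$, that is, if $\sigma<1$.

**Lemma 5 (Refutation).** *For each $T\ge0$ there is $M_0$ such that the following hold for all $M\ge M_0$, all $c$ with $\tau(c)\le T$, and all $P$.*

*(a) Core points $x$ satisfy $|\lambda|\le3M^{-7}$. If $c$ is near, they satisfy $|r|\le M^{-9}$ and $|x-c|\le M^{-5}$. If $c$ is far, they satisfy $w(x)\ge M$.*

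*(b) If $a$ is outside the core and no early core point satisfies $P$, then $\mathrm{Ref}_P(c)$ holds.*

*Proof.* The letter $C$ denotes constants that depend only on $f$ and $d$. Both $|f|$ and the norm of its Jacobian are at most $Cw^{1/2}$. At every point, $|\sigma|\le\sqrt D$, so $|\lambda|\le3\sqrt D\,M^{-8}$.

Write $\dot D=2M^8\sigma+E$. Along with (a), we show for large $M$ that
$$|E|\le CM^{15/2}\ \text{ on the core},\qquad|E|\le CM^{12}D^d\ \text{ everywhere}.\tag{2}$$

**Case $c$ near.** Here $|f(c)|\le CM^{3/2}$ and $|r|\le\sqrt D\,M^{-10}$. Therefore, for large $M$,
$$|x-c|\le|\lambda||f(c)|+|r|\le\sqrt D\,M^{-6}.$$
This gives (a). Since $\dot r=f(x)-f(c)$, we have $E=2M^{20}\,r\cdot(f(x)-f(c))$.

On the unit ball around $c$, the function $f$ has Lipschitz constant at most $CM^{3/2}$. So on the core, $|E|\le CM^{20}M^{-9}M^{3/2}M^{-5}=CM^{15/2}$.

At an arbitrary point, $|x-c|\le\sqrt D$ gives $w(x)\le CM^3D^d$. Hence
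$$|E|\le CM^{10}D^{1/2}M^{3/2}D^{d/2}\le CM^{12}D^d.$$

**Case $c$ far.** On the core, $M^3/w(x)\le M^2$, which gives (a). We have $E=-M^3\dot w/w^2$ and $|\dot w|\le Cw^{3/2}$. So $|E|\le CM^3$ everywhere, and (2) follows.

For (b), compute
$$\dot\theta=-N\dot D\,D^{-N-1}-1/M.$$
Outside the core, (2) bounds the first summand in absolute value by $CM^{12}D^{-7}\le CM^{-2}$. At a core point satisfying $P$ we have $\sigma\ge1$, so $\dot D\ge2M^8-CM^{15/2}\ge0$. For large $M$, it follows that $\dot\theta\le0$ at every point satisfying $P$.

Finally, $D(c)\le6$ and $D(a)>M^2$. So for large $M$,
$$\theta(c)\ge6^{-N}-T/M>M^{-2N}\ge\theta(a).\qquad∎$$

The next lemma says that the loop can prolong any tube whose boundary the flow crosses strictly inward.

**Lemma 6 (Prolongation).** *Fix $\gamma,\rho$ and $l<s_1<s_2$. Suppose that*

- *$\dot g(b)<0$ whenever $g(b)=0$ and $\max(s_1,0)\le\tau(b)\le s_2$, and*
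- *$s_1>0$ or $g(a)<0$.*

*Then finitely many iterations of the loop in $\mathit{aux}$ lead from $(\gamma,\rho,l,s_1)$ to $(\gamma,\rho,l,s_2)$.*

*Proof.* Write $p(s)=(\gamma,\rho,l,s)$. It suffices to find $M$ such that $\mathrm{Step}(p(s),p(s'))$ holds whenever $s_1\le s\le s'\le s_2$ and $s'-s\le M^{-8}$.

Suppose there is no such $M$. Then along a sequence $M\to\infty$ there are such $s,s'$ and points $c$, not refuted by $\mathrm{Tube}_{p(s)}$, with
$$\tau(c)\ge0,\qquad s<\tau(c)\le s',\qquad g(c)>0.$$
By Lemma 5(b), one of the following cases holds along a subsequence.

**Case $a$ is in the core.** Eventually $w(a)<M$, so $c$ is near and $c\to a$. Then $g(a)\ge0$ and $s_1\le\tau(a)=0$. This contradicts the second hypothesis.

**Case some early core point $x$ satisfies $\mathrm{Tube}_{p(s)}$.** For large $M$,
$$l\le s_1-3M^{-7}\le\tau(x)<\tau(c)-M^{-8}\le s .$$
So $x$ lies in the fixed compact set $\{g\le0,\ l\le\tau\le s_2\}$. In particular, eventually $w(x)<M$, so $c$ is near.

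Passing to a subsequence, $x$ and $c$ converge to a common point $b$. It satisfies $g(b)=0$ and $\max(s_1,0)\le\tau(b)\le s_2$. Since $|r|/\lambda\le1/M$,
$$(c-x)/\lambda=f(c)-r/\lambda\ \longrightarrow\ f(b).$$
By the mean value theorem, the positive numbers $(g(c)-g(x))/\lambda$ converge to $\dot g(b)$. This contradicts the first hypothesis. ∎

**Lemma 7 (Convergence).** *If $\mathrm{Hull}(c)$ holds, then $\tau(c)\ge0$. If moreover $\tau(c)<t^*$, then $c=\xi(\tau(c))$.*

*Proof.* The first claim follows from $\mathrm{Tube}_{p_0}(c)$. For the second, choose $T$ with $\tau(c)<T<t^*$. Let $L$ be a Lipschitz constant for $f$ on a ball containing all points within distance $2$ of $\xi([0,T])$. Put $R(s)=\varepsilon e^{(L+1)s}$, where $\varepsilon>0$ is small enough that $R(T)\le1$.

Let $t_k=kT/m$. For $0\le k<m$, let $\gamma_k$ be the affine interpolant of $\xi$ at $t_k,t_{k+1}$. Let $\rho_k$ be the affine interpolant of $R$ at these times, plus $k/m^2$. Let $g_k$ be the corresponding function $g$.

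Suppose $g_k(b)=0$ and $s=\tau(b)\in[t_k,t_{k+1}]$. As $m\to\infty$, uniformly in $k$ and $b$,
$$|b-\xi(s)|\le R(s)+o(1),\qquad\gamma_k'=f(\xi(s))+o(1),\qquad\rho_k'=(L+1)R(s)+o(1).$$
Therefore
$$\frac{\dot g_k(b)}{2\rho_k(s)}\le|f(b)-\gamma_k'|-\rho_k'\le-R(s)+o(1)\le-\varepsilon+o(1).$$
Take $m$ large enough that this is negative.

We claim that for each $k$, the program $\mathit{aux}$ can reach a tube $(\gamma_k,\rho_k,l_k,t_{k+1})$ with $l_k<t_k$. Note that $\mathrm{Step}(p,q)$ holds vacuously when $\mathrm{Tube}_p$ implies $\mathrm{Tube}_q$.

**Case $k=0$.** Step vacuously from $p_0$ to $(\gamma_0,\rho_0,-2,-1)$. Since $g_0(a)=-\varepsilon^2$, Lemma 6 prolongs this tube to $t_1$.

**Case $k>0$.** At time $t_k$ the centers $\gamma_{k-1}$ and $\gamma_k$ agree, and $0<\rho_{k-1}<\rho_k$. So there is $l_k\in(l_{k-1},t_k)$ such that $g_{k-1}\le0$ implies $g_k\le0$ whenever $l_k\le\tau\le t_k$. Step vacuously to $(\gamma_k,\rho_k,l_k,t_k)$, and prolong to $t_{k+1}$ by Lemma 6.

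Since $\mathrm{Hull}(c)$ holds, $c$ satisfies all these tube formulas. Thus $|c-\xi(\tau(c))|\le R(T)+o(1)$. Let $m\to\infty$ and then $\varepsilon\to0$. ∎

**Lemma 8 (Blow-up).** *If $t^*<\infty$ and $\tau(c)=t^*$, then $\mathrm{Sol}(c)$ is false.*

*Proof.* For large $M$, the point $c$ is near and its core lies within distance $M^{-5}$ of $c$. The core then excludes $a$, because $t^*>0$.

By Lemma 7, an early core point satisfying $\mathrm{Hull}$ would be $\xi(s)$ for some $s\in[t^*-3M^{-7},t^*)$. This is impossible for large $M$, because $|\xi(s)|\to\infty$ as $s\to t^*$. Lemma 5(b) gives $\mathrm{Ref}_{\mathrm{Hull}}(c)$. ∎

**Theorem 9 (Exact postcondition).** *Let $\alpha$ be a polynomial ODE with a clock and a first-order domain. The discrete formula $\mathrm{Run}$, computed from $\alpha$ as in Section 4, has these properties.*

1. *$\mathsf K+\mathbf{end}$ proves $x=a\to[\alpha]\mathrm{Run}(a,x)$ with five applications of* **inv** *and one loop induction. The proof does not use* **ghost**, **solve** *or $\mathsf D$.*
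2. *$\mathrm{Run}(a,c)$ holds if and only if $\alpha$ has a run from $a$ to $c$.*

*Proof.* Part 1 is Lemma 4. By soundness, it gives the "if" direction of part 2.

Suppose $\mathrm{Run}(a,c)$. Each $s\in[0,\tau(c)]$ has a witness $b$ with $\tau(b)=s$, $\mathrm{Sol}(b)$ and $Q(b)$. By Lemma 8, no such $s$ equals $t^*$, so $\tau(c)<t^*$. By Lemma 7, the witness for $s$ is $\xi(s)$, and $c=\xi(\tau(c))$ with $\tau(c)\ge0$. So $\xi$ restricted to $[0,\tau(c)]$ is a run from $a$ to $c$. ∎

### 5.2 Completeness

For a formula $\phi$, obtain $\phi^\#$ in two steps. First give each ODE that lacks a clock a fresh one, initialized to $0$. Then replace each ODE by the program $a:=x;\ x:=*;\ ?\mathrm{Run}(a,x)$ with fresh $a$. By Theorem 9, $\phi^\#$ is discrete and equivalent to $\phi$. The passage from single ODEs to programs follows Harel's method [5].

**Theorem 10 (Discrete relative completeness).** *Every valid safety formula with polynomial ODEs and first-order domains is provable in $\mathsf K+\mathbf{end}+\mathsf D$. The proof does not use* **solve**, *and it uses* **ghost** *only to add a clock to an ODE that has none.*

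*Proof.* We first derive
$$([\alpha]\delta)^\#\to[\alpha]\delta\tag{3}$$
for all discrete $\delta$ and all programs $\alpha$ with discrete tests, by induction on $\alpha$.

**Case assignment or test.** The two sides coincide.

**Case ODE.** Add a clock by **ghost** if necessary, and name the initial state by $x=a$. Let $\chi$ be $\forall x\,(\mathrm{Run}(a,x)\to\delta)$ with $x$ renamed throughout to fresh variables. By Theorem 9(2), the discrete formulas
$$x=a\wedge([\alpha]\delta)^\#\to\chi\qquad\text{and}\qquad\chi\wedge\mathrm{Run}(a,x)\to\delta$$
are valid, so they are axioms of $\mathsf D$. Since $\chi$ survives the ODE, Theorem 9(1) and **mid** give the result.

**Case $\alpha\cup\beta$.** By $\mathsf D$, the hypothesis implies $([\alpha]\delta)^\#$ and $([\beta]\delta)^\#$. Apply both induction hypotheses.

**Case $\alpha;\beta$.** By $\mathsf D$ and the induction hypothesis for $\alpha$, we obtain $[\alpha]([\beta]\delta)^\#$. Then **mid** and the induction hypothesis for $\beta$ give $[\alpha][\beta]\delta$.

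**Case $\alpha^*$.** Let $I\equiv([\alpha^*]\delta)^\#$. Both $I\to\delta$ and $I\to([\alpha]I)^\#$ are axioms of $\mathsf D$. The induction hypothesis gives $I\to[\alpha]I$, so loop induction applies.

Now $\phi^\#\to\phi$ is derivable for every safety formula $\phi$, by induction on $\phi$. The connectives and quantifiers are monotone. For $[\alpha]\psi$, use (3) with $\delta\equiv\psi^\#$, followed by **mid**. If $\phi$ is valid, then $\phi^\#$ is an axiom of $\mathsf D$. ∎

Liveness requires a way to assert that solutions exist. We use a variant of the bounded existence axiom of Tan and Platzer [6], with $t,T,B$ fresh:
$$T\ge0\wedge[t:=0;\{x'=f,t'=1\}]\Big(t\le T\to Q\wedge|x|^2\le B\wedge(t=T\to\phi)\Big)\ \to\ \langle\{x'=f\,\&\,Q\}\rangle\phi\tag{ex}$$
It is sound because a solution that stays bounded up to time $T$ exists beyond $T$.

**Corollary 11.** *With axiom (ex), Theorem 10 extends to all valid dL formulas with polynomial ODEs, first-order domains and discrete tests.*

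*Proof.* Push negations inward. It suffices to add the diamond version of (3) to the preceding proof.

For an ODE $\alpha$, let $H$ be the hypothesis of (ex) with $\phi\equiv\delta$. Then $(\langle\alpha\rangle\delta)^\#\to\exists T\,\exists B\,H$ is a valid safety formula. Theorem 10 proves it, and (ex) concludes.

For $\alpha^*$, let $V(k)$ be a discrete formula saying that $k\in\mathbb N$ and that exactly $k$ iterations of $\alpha$ can reach $\delta$. It is obtained by adding a counter to the loop and applying $\#$. The following are axioms of $\mathsf D$:
$$(\langle\alpha^*\rangle\delta)^\#\to\exists k\,V(k),\qquad k>0\wedge V(k)\to(\langle\alpha\rangle V(k-1))^\#,\qquad k\le0\wedge V(k)\to\delta.$$
The induction hypothesis and loop convergence finish this case. The other cases are analogous to those for boxes. ∎

### 5.3 Incompleteness

Model 1 has a clock, so by Theorem 10 it is provable in $\mathsf K+\textbf{end}+\mathsf D$ without any differential ghost. Without **end**, no choice of ghosts helps.

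**Theorem 12 (Past nominals do not suffice).** *Model 1 is not provable in $\mathsf K+\mathsf D$.*

*Proof.* We give another semantics, in which $\mathsf K+\mathsf D$ is sound and Model 1 is false. Each box $[\alpha]$ denotes an operator $\Box_\alpha$ on sets of states, and diamonds are dual.

Let $\alpha$ be an ODE, with its non-evolving variables fixed by a state $\omega$. Call $S\subseteq\mathbb R^n$ an *invariant* if $S\subseteq Q$ and every run starting in $S$ stays in $S$. Put $\omega\in\Box_\alpha X$ if either

- $\omega$ violates $Q$, or
- some semialgebraic invariant $S\ni\omega(x)$ satisfies $\omega[x\mapsto c]\in X$ for all $c\in S$.

Real coefficients are allowed in $S$. Assignments and tests keep their usual clauses. Sequential composition composes operators, and choice intersects them. The set $\Box_{\alpha^*}X$ is the greatest $Z$ with $Z\subseteq X\cap\Box_\alpha Z$. Discrete formulas keep their meaning, so the axioms of $\mathsf D$ hold.

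The domain $Q$ is a semialgebraic invariant, and these are closed under finite intersections. By induction on programs, each $\Box_\alpha$ therefore preserves finite intersections and is monotone. Moreover, whether $\omega\in\Box_\alpha X$ depends only on those states of $X$ that agree with $\omega$ outside the variables written by $\alpha$. The usual coincidence, renaming and substitution lemmas also hold, since the ODE clause depends only on the denoted vector field and domain.

These facts validate the first-order rules, **mid**, $[\wedge]$, and the rules for assignment, test, choice and composition. Loop unfolding and induction hold by the fixed-point definition. Loop convergence follows from unfolding, by induction on the ceiling of the variant's argument. It remains to check the ODE rules at a state $\omega$ that satisfies $Q$ and the antecedent, and falsifies $\Delta$.

**Case finally.** Take $S=Q$.

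**Case inv.** Let $S$ witness $[\alpha]J$. Since $\omega(x)\in S$, the first premise gives $\psi$ at $\omega$. The second gives $\dot\psi$ throughout $S$. So the points of $S$ that satisfy $\psi$ form a semialgebraic invariant containing $\omega(x)$.

**Case ghost.** Project the witness for the premise onto the $x$ coordinates. The projection is semialgebraic by the Tarski–Seidenberg theorem [7]. It is an invariant because the ghost equation is linear, so every run lifts, from any initial value of the ghost.

**Case solve.** The set reachable from $\omega$ is semialgebraic, and it is the least invariant containing $\omega(x)$. So both modalities have their usual meaning for this ODE.

Now suppose that Model 1 holds in this semantics. Then some semialgebraic invariant $S$ contains $(u,v,y,t)=(1,0,1,0)$ and satisfies $y\ge1+v$ throughout. The planar set
$$S_0=\{(v,y):\exists u\,\exists t\ \big((u,v,y,t)\in S\wedge u^2+v^2=1\wedge u>0\wedge v>0\wedge t\le\tfrac12\big)\}$$
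is semialgebraic. It contains the arc $\{(v,e^v):0<v<\sin\frac12\}$.

The boundary of a semialgebraic set lies in the zero set of a nonzero polynomial. No nonzero polynomial vanishes on this arc, because the exponential function is transcendental. So some point of the arc is interior to $S_0$. Consequently $S$ contains a point $(u,v,\kappa e^v,t)$ with $\kappa<1$, $t\le\frac12$, and $(u,v)$ on the unit circle in the first quadrant.

The quantity $ye^{-v}$ is constant along solutions. From this point, the solution reaches $(u,v)=(-1,0)$ in time less than $\pi$, so $t\le4$ holds throughout. It arrives with $y=\kappa<1+v$ while still in $S$, a contradiction. ∎

Thus Kaisar's rules are not complete relative to discrete dynamics, even for one ODE, one initial point and a bounded time horizon. The other two ingredients of Theorem 10 are also needed.

**Proposition 13.** *In $\mathsf K+\mathbf{end}+\mathsf D$:*

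*(a) If* **ghost** *is forbidden, the valid formula $x>0\to[\{x'=-x\}]\,x>0$ is unprovable.*

*(b) If the formulas $\psi$ in* **inv** *must be polynomial in the evolving variables, the valid formula $x<0\to[\{x'=1+x^2\ \&\ x\ne0\}]\,x<0$ is unprovable.*

*Proof.* In each case we change the transition relation of ODEs, but only from states whose solution is not a semialgebraic function of time. Rule **solve** is therefore unaffected. The new relations depend only on the denoted vector field and domain, change only evolving variables, and end in $Q$. So $\mathsf D$, **end**, **finally** and the rules not specific to ODEs remain sound. A state with any transition also has a transition to itself, which justifies the first premise of **inv**.

(a) Let an ODE lead to all points of $Q$ in the closure of its usual reachable set. Consider an application of **inv**, and an atom $\theta\le\eta$ or $\theta<\eta$ of $\psi$. Along ordinary runs, $\theta-\eta$ is at most its initial value. At the added points it is regular, hence continuous, so the bound persists. Thus every initially true atom stays true, and **inv** is sound. But $x'=-x$ now leads from $1$ to $0$.

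(b) Let runs violate $Q$ at finitely many times other than their endpoints. In an application of **inv**, $J\wedge Q$ holds at all but finitely many times of such a run. So the polynomial inequalities in $\dot\psi$ hold throughout by continuity, and **inv** is sound. Rule **ghost** is sound because runs lift, and a solution that is not semialgebraic remains so after adding a coordinate. But a solution $x=\tan(t-t_0)$ can now pass through $0$. ∎

Part (a) adapts the example that Platzer [2] used to show that ghosts add deductive power.

## 6 Related Work

The closest result is Platzer's theorem that dL is complete relative to its discrete fragment [4]. That work also shows that every dL formula has a discrete equivalent. Its calculus contains both the Barcan axiom and an Euler axiom relating flows to their numerical approximations. Theorem 10 shows that, for safety, differential induction with division and a clock can take the place of the Euler axiom. Theorem 12 shows that this depends on the Barcan principle. The later uniform substitution calculus [8] is complete relative to any *differentially expressive* logic, a notion that presupposes provable reductions for ODE modalities. Theorem 9 derives the direction of this reduction that safety proofs need.

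Platzer and Tan [9] prove all algebraic invariants using differential ghosts. They prove all semialgebraic invariants using further axioms for uniqueness, continuity and real induction; see also [10]. Building on such axioms, Platzer and Qian obtain completeness for open properties of compact initial value problems [11] and for robust safety over bounded time [12]. Abou El Wafa and Platzer obtain it for robust reachability of hybrid systems [13]. Those theorems need no oracle, so ours does not subsume them. Theorem 9 instead covers the exact reachability relation, with no robustness or boundedness assumption, and uses neither differential ghosts nor the topological axioms.

Prophecy variables are due to Abadi and Lamport [3], who showed that history variables alone do not suffice for refinement proofs. A later version of Kaisar [14] has references to future and hypothetical states. They are handled by a static translation and add no rule for ODEs.

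Our proofs borrow several standard ideas. Tubes with inward-pointing boundaries are classical in the theory of differential inequalities and in validated integration. The semantics in Theorem 12 is a neighborhood semantics of the kind used in game logic [15]. The limits of semialgebraic invariants for linear ODEs are studied in [16].

## 7 Conclusion

The direction in which nominals look affects what Kaisar can prove. With past nominals, all differential ghosts and a discrete oracle, its rules still miss an elementary bounded-time inequality. With future nominals, five differential inductions and one loop induction prove the exact postcondition of any polynomial ODE with a clock and a first-order domain. Relative to discrete reasoning, clocks are then the only differential ghosts that safety proofs need.

The last statement is relative in an essential way: we use the oracle to pass from the exact postcondition to a given safety condition. We have not shown that every oracle-free proof with ghosts has an oracle-free counterpart with only future nominals and clocks, and we leave that question open.
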